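# Randomized single-exponential algorithms for bicriteria cuts and for approximating cardinality constrained cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed or undirected graph with two nonnegative integer weights on each edge, and two bounds $B_1,B_2$. The problem 2-CriCut asks for an $s$–$t$ cut that respects both bounds. Let $\lambda_i$ be the minimum weight of a cut for the $i^{th}$ criterion alone, and let $\Delta=(B_1-\lambda_1)+(B_2-\lambda_2)$. We solve 2-CriCut exactly by a randomized algorithm whose running time is $2^{O(\Delta)}$ times a polynomial. The known algorithm for multi-budgeted directed cuts has a quadratic exponent.

We also consider the minimum weight cut with at most $p$ edges, for arbitrary nonnegative weights. We give a randomized $(1+\varepsilon)$-approximation that respects the cardinality bound. Its running time is $(1+1/\varepsilon)^{p-\lambda}$ times a polynomial, where $\lambda$ is the minimum cardinality of a cut. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Both algorithms extend to multicuts in directed trees, and to multicuts with two source-sink pairs in undirected graphs.

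*Key words:* Minimum Cut, Multicut, Cardinality Constraint, Multicriteria Optimization, Parameterized Algorithms

## 1 Introduction

In [2], Bentz, Costa, Derhy and Roupin ask which polynomial cases of the minimum multicut problem remain polynomial when a cardinality constraint or a second criterion is added. They prove that a cardinality constraint already makes the simple cut problem strongly $\mathcal{NP}$-hard, and that it does the same to the multicut problem in directed stars. We study how much time the additional constraint costs.

In 2-CriCut, we are given a directed or undirected graph, two vertices $s$ and $t$, nonnegative integer weight functions $w_1,w_2$ and integer bounds $B_1,B_2$. We look for a cut $C$ separating $s$ from $t$ with $w_1(C)\le B_1$ and $w_2(C)\le B_2$. This problem is strongly $\mathcal{NP}$-complete [12]. In MinCutCard, we minimize the weight of a cut having at most $p$ edges, which corresponds to $w_1\equiv1$ and $B_1=p$. The problems 2-CriMultiCut and MinMultiCutCard are the versions in which $k$ source-sink pairs must be separated.

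We write $\lambda_i$ for the minimum $w_i$-weight of a cut (or multicut), and $\lambda$ for its minimum cardinality. We may assume that $B_i\ge\lambda_i$, and we set
$$\Delta=(B_1-\lambda_1)+(B_2-\lambda_2).$$
The notation $O^*$ hides factors polynomial in the size of the input.

The closest earlier result is due to Kratsch, Li, Marx, Pilipczuk and Wahlström [10]. Their algorithm for multi-budgeted cuts solves 2-CriCut in time $O^*(2^{O((B_1+B_2)^2)})$. Applied to the residual network of Section 2.1, it takes time $O^*(2^{O(\Delta^2)})$. Kim, Kratsch, Pilipczuk and Wahlström use flow-augmentation to solve MinCutCard with arbitrary weights, in time $O^*(2^{O(p^4\log p)})$ in directed graphs [8] and $O^*(2^{O(p\log p)})$ in undirected graphs [9]. For the related problem of undirected minimum bisection, Kumabe [11] recently obtained a single-exponential algorithm by a decomposition method.

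In polynomial time, Lagrangian relaxation gives solutions that may violate a bound [3]. Approximation without such a violation is related to the densest subgraph problem by the hardness results of [5].

Our algorithms repeatedly draw a random path of a maximum flow and use it to subtract one unit from one criterion. They borrow two devices. Declaring the arcs of the wrong colour on a flow path uncuttable comes from [10]. Adding uncuttable shortcuts compatible with an unknown cut comes from [8,9]. The new point is that each such step can be made to succeed with constant probability. For the exact algorithm, we deduce this from the Pareto optimality of the unknown cut.

The results are presented in three sections.

Section 2 introduces the basic operation and derives the approximation scheme for MinCutCard.

Section 3 contains the main result, an exact randomized algorithm for 2-CriCut running in time $O^*(2^{O(\Delta)})$.

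Section 4 transfers both algorithms to multicut problems and gives lower bounds. We do not obtain an exact $O^*(2^{O(p)})$ algorithm for MinCutCard with arbitrary weights, and we do not treat three or more criteria.

## 2 Minimum cut with cardinality constraint

### 2.1 Networks and tracks

A *network* is a directed multigraph with two distinguished vertices $s$ and $t$, in which every arc is red, blue or black. A *side* is a vertex set containing $s$ and not $t$. It is *admissible* if no black arc leaves it. We denote by $\rho(X)$ and $\beta(X)$ the numbers of red and blue arcs leaving $X$. Parallel arcs are stored by their multiplicities.

An instance of 2-CriCut gives a network as follows. Replace each undirected edge by two opposite arcs. Since the weights are nonnegative, it suffices to consider the cuts $C_X$ formed by the arcs leaving a side $X$. Compute an integral maximum flow for the capacities $w_1$, and represent each residual capacity by that many parallel red arcs. Do the same for $w_2$ with blue arcs. The resulting *residual network* has no black arcs, and every side satisfies
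$$\rho(X)=w_1(C_X)-\lambda_1,\qquad \beta(X)=w_2(C_X)-\lambda_2. \tag{1}$$

A *red track* is a sequence of distinct vertices $s=v_0,v_1,\dots,v_m=t$. Each step $(v_i,v_{i+1})$ is either a red arc of the network or a *link*, and any ordered pair of vertices may be used as a link. To *peel* the track, we:

- delete its red arcs;
- add each of its links as a black arc;
- add a red arc $(v_{i+1},v_i)$ for every step.

The track is *safe* for a side $S$ if none of its links leaves $S$. Blue tracks are defined and peeled in the same way.

**Lemma 1** *After a red track is peeled, the admissible sides are exactly the previously admissible sides for which the track was safe. For each of them, $\rho$ has decreased by exactly one and $\beta$ is unchanged. The symmetric statement holds for blue tracks.*

**PROOF.** The first assertion follows from the definition. Let $X$ remain admissible. The track has one more step leaving $X$ than entering $X$. Every step leaving $X$ is a red arc, and it is deleted. The new red arcs leaving $X$ are the reversals of the steps entering $X$. □

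Let $P$ be a simple $s$–$t$ path and $F$ a set of its arcs, all red or all blue. The track $P[F]$ keeps the arcs of $F$ and replaces each maximal nonempty sequence of consecutive other arcs by one link. We write $P[\mathrm{red}]$ when $F$ consists of all the red arcs of $P$, and similarly $P[\mathrm{blue}]$.

A link can leave $S$ only if one of the arcs it replaces does. Hence, for an admissible side $S$,
$$P[\mathrm{red}]\text{ is safe for }S\text{ if no blue arc of }P\text{ leaves }S, \tag{2}$$
and symmetrically for $P[\mathrm{blue}]$.

Suppose that the arcs have capacities, possibly infinite, and that the maximum flow value $\varphi$ is positive. We define a *flow path* $P$ as follows. If $\varphi=\infty$, it is a fixed simple $s$–$t$ path whose arcs all have infinite capacity. Otherwise, we decompose an acyclic maximum flow into polynomially many paths and draw one with probability proportional to its flow. In both cases, every arc $a$ of finite capacity satisfies
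$$\Pr[a\in P]\le \mathrm{cap}(a)/\varphi. \tag{3}$$

### 2.2 An approximation scheme

**Theorem 2** *Let $0<\varepsilon\le1$, and let $\mathrm{OPT}$ be the minimum of $w_2(C)$ over the cuts with $w_1(C)\le B_1$. There is a randomized algorithm running in time $O^*((1+1/\varepsilon)^{B_1-\lambda_1})$ that returns a cut $C$ with $w_1(C)\le B_1$ such that, with probability at least $1/2$,*
$$w_2(C)\le \mathrm{OPT}+\varepsilon(\mathrm{OPT}-\lambda_2).$$
*In particular,* MinCutCard *has a randomized $(1+\varepsilon)$-approximation running in time $O^*((1+1/\varepsilon)^{p-\lambda})$.*

**PROOF.** Put $r=B_1-\lambda_1$. If $r$ is at least the number of vertices, we enumerate all the sides. Otherwise, a *trial* starts from the residual network and performs the following round for $i=0,\dots,r$.

Give capacity $1$ to the blue arcs and infinite capacity to the others. The maximum flow value $\varphi$ is the minimum of $\beta(X)$ over the admissible sides with $\rho(X)=0$. If $\varphi$ is finite, record a side attaining it. If $\varphi=0$, stop. Otherwise, draw a flow path $P$ and peel $P[\mathrm{red}]$.

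By (1) and Lemma 1, a side recorded in round $i$ gives a cut of $w_1$-weight $\lambda_1+i\le B_1$. A side is always recorded in round $0$.

Let $S$ be an optimal side and $b=\beta(S)=\mathrm{OPT}-\lambda_2$. Consider a round at whose start $S$ is admissible. If $\varphi\le(1+\varepsilon)b$, the recorded side is good enough. Otherwise, by (3), the probability that a blue arc of $P$ leaves $S$ is at most $b/\varphi<1/(1+\varepsilon)$. By (2), the track is then safe with probability at least $\varepsilon/(1+\varepsilon)$.

After at most $r$ safe peelings we have $\rho(S)=0$, and therefore $\varphi\le b$. So a trial succeeds with probability at least $(1+1/\varepsilon)^{-r}$. We run $\lceil(1+1/\varepsilon)^r\rceil$ trials and return the best recorded cut. □

**Remark** In network flow interdiction [3,5], one deletes arcs of total integer cost at most $B$ so as to minimize the remaining maximum flow. Replace each arc by two consecutive arcs with weights $(\text{cost},0)$ and $(0,\text{capacity})$. Theorem 2 then gives a randomized $(1+\varepsilon)$-approximation in time $O^*((1+1/\varepsilon)^B)$ that respects the budget.

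## 3 The bicriteria cut problem

**Theorem 3** *There is a randomized algorithm for* 2-CriCut*, in directed or undirected graphs, that runs in time $O^*(2^{O(\Delta)})$. It returns only feasible cuts, and it finds one with probability at least $1/2$ whenever one exists.*

An admissible side $S$ is *efficient* if no admissible side $X$ satisfies $\rho(X)\le\rho(S)$ and $\beta(X)\le\beta(S)$ with at least one strict inequality. The theorem rests on the following statement.

**Proposition 4** *There are an absolute constant $c>0$ and a randomized procedure with the following property. The procedure receives a network and integers $r,b\ge1$, and runs in time polynomial in $r$, $b$ and the numbers of vertices and arcs. If $S$ is an efficient side with $\rho(S)=r$ and $\beta(S)=b$, then with probability at least $c$ it returns a red or blue track that is safe for $S$.*

The argument of Section 2 fails when almost every flow path leaves $S$ by arcs of both colours. We shall show that the network then contains alternating red and blue zones. Efficiency forces most of the arcs leaving $S$ into a bounded number of consecutive zones. Keeping only the zones of one random residue class then separates the two colours on a flow path.

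In Sections 3.1 to 3.3, we fix $S$, $r$ and $b$ as in the proposition and put $\delta=10^{-7}$. By efficiency, every admissible side $X$ satisfies
$$\rho(X)\le r\ \Rightarrow\ \beta(X)\ge b,\qquad\qquad \beta(X)\le b\ \Rightarrow\ \rho(X)\ge r. \tag{4}$$
In particular, $\rho(X)\ge r$ or $\beta(X)\ge b$.

We describe five rules for drawing a track. None of them uses $S$, and the procedure chooses one of them uniformly at random.

### 3.1 Four direct rules

Give capacity $1+\delta$ to the blue arcs and infinite capacity to the others. By (4), the minimum cut has capacity at least $(1+\delta)b$. Consider the blue arcs one at a time. Lower the capacity of each as far as possible, subject to two conditions: it remains at least $1$, and the minimum cut remains at least $(1+\delta)b$. This takes one minimum cut computation per arc. A blue arc is *critical* if its final capacity exceeds $1$.

*Rule 1.* Draw a flow path $P$ for the final capacities and return $P[\mathrm{red}]$.

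*Rule 2.* Do the same with the colours exchanged and $b$ replaced by $r$. This also defines the critical red arcs.

Suppose that at least $\delta b$ of the blue arcs leaving $S$ are not critical. The blue arcs leaving $S$ then have total capacity at most $(1+\delta)b-\delta^2b$. By (2) and (3), Rule 1 returns a safe track with probability at least $\delta^2/2$. The same argument applies to Rule 2. So we may assume:

**(H1)** Among the arcs leaving $S$, fewer than $\delta b$ blue arcs and fewer than $\delta r$ red arcs are not critical.

In particular, there are critical arcs of both colours.

**Lemma 5** *One can compute a chain of admissible sides, ordered by inclusion, such that every critical blue arc leaves some member, and every member $U$ satisfies $\rho(U)=0$ and $\beta(U)\le(1+\delta)b$.*

**PROOF.** Just after a critical arc is processed, it belongs to a cut of capacity exactly $(1+\delta)b$. The capacity of this cut cannot change afterwards. So, for the final capacities, the minimum cut value is $(1+\delta)b$ and every critical blue arc belongs to a minimum cut. Since the blue capacities are at least $1$ and the others are infinite, the side of any minimum cut is admissible and satisfies the stated bounds.

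We use the description of minimum cuts given by Picard and Queyranne [13]. Fix a maximum flow. The sides of minimum cuts are the sides left by no residual arc. Start from the smallest one and reach the largest one by adding strong components of the residual graph one at a time, in an order that preserves this property.

Let $(x,y)$ be a blue arc of a minimum cut. Then $x$ lies in the largest side, $y$ lies outside the smallest, and they belong to different strong components. The arc is saturated, so $(y,x)$ is a residual arc. Hence some member of the chain contains $x$ and not $y$. □

The members of this chain are the *blue sides*. The symmetric construction gives a chain of *red sides* $Q$, with $\beta(Q)=0$ and $\rho(Q)\le(1+\delta)r$.

Next, give capacity $1/r$ to the red arcs, $1/b$ to the blue arcs and infinite capacity to the black arcs. By (4), the maximum flow value is at least $1$, and $S$ shows that it is at most $2$. **From now on, $P$ is a flow path for these capacities.** It contains a given red arc with probability at most $1/r$, and a given blue arc with probability at most $1/b$.

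*Rule 3.* Return $P[\mathrm{red}]$.

*Rule 4.* Return $P[\mathrm{blue}]$.

By (2), one of these rules returns a safe track with probability at least $\delta$ unless the following holds. So we assume it too.

**(H2)** For each of the two colours, the probability that no arc of $P$ of that colour leaves $S$ is less than $\delta$.

Call $P$ *regular* if exactly one of its red arcs and exactly one of its blue arcs leave $S$. For each colour, the expected number of arcs of $P$ leaving $S$ is at most $1$. Having two or more such arcs is therefore no more likely than having none. Thus
$$\Pr[P\text{ is regular}]\ge1-4\delta. \tag{5}$$
Every path leaves a red or blue side $X$ at least once, and the expected number of times is at most $1+\delta$. Thus
$$\Pr[P\text{ leaves }X\text{ exactly once}]\ge1-\delta. \tag{6}$$
When $P$ leaves $X$ exactly once, its vertices in $X$ form a prefix of $P$.

The arcs leaving all these sides are almost saturated by the flow. This allows us to estimate the costs of their unions and intersections from $P$ alone.

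**Lemma 6** *Let $U$ be a blue side and $Q$ a red side, and let $X$ be obtained from $S$, $U$ and $Q$ by unions and intersections. Let $G$ be an event of probability at least $1-\eta$ on which $P$ is regular. Define*
$$\rho_G(X)=\sum_{a\text{ red, leaving }X}\Pr[G\text{ and }a\in P],$$
*and define $\beta_G(X)$ in the same way with blue arcs. Then $X$ is an admissible side, and*
$$\rho(X)/r\le\rho_G(X)+2\eta+\delta,\qquad \beta(X)/b\le\beta_G(X)+2\eta+\delta.$$

**PROOF.** Every arc leaving $X$ leaves $S$, $U$ or $Q$, so $X$ is admissible. Define the slack of a blue arc $a$ as $1/b-\Pr[G\text{ and }a\in P]$, which is nonnegative.

The blue arcs leaving $S$ have total slack $1-\Pr[G]\le\eta$. Every path leaves $U$ by a blue arc, so the blue arcs leaving $U$ have total slack at most $1+\delta-\Pr[G]\le\eta+\delta$. No blue arc leaves $Q$. Hence the blue arcs leaving $X$ have total slack at most $2\eta+\delta$, which is the second inequality. The first is symmetric. □

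### 3.2 Zones

For a side $X$, let $\pi(X)$ be the position on $P$ of the first arc leaving $X$. If $X\subseteq X'$, then $\pi(X)\le\pi(X')$. If $U$ is blue and $Q$ is red, then $\pi(U)\ne\pi(Q)$, because the two arcs have different colours.

**Lemma 7** *For a blue side $U$ and a red side $Q$, one of the events $\pi(U)<\pi(Q)$ and $\pi(Q)<\pi(U)$ has probability at least $1-13\delta$.*

**PROOF.** Let $G$ be the event that $P$ is regular and leaves each of $U$ and $Q$ exactly once. By (5) and (6), we may take $\eta=6\delta$ in Lemma 6. On $G$, the path leaves $U\cap Q$ exactly once. It does so by a blue arc if $\pi(U)<\pi(Q)$, and by a red arc otherwise. By (4) and Lemma 6, either $\beta_G(U\cap Q)$ or $\rho_G(U\cap Q)$ is at least $1-13\delta$. □

Say that $U$ *precedes* $Q$ if $\Pr[\pi(U)<\pi(Q)]>1/2$, and that $Q$ precedes $U$ otherwise. This relation can be computed from the path decomposition. The blue sides preceding $Q$ form an initial segment of the blue chain, and this segment grows with $Q$. We can therefore merge the two chains into a single list that respects both precedence and the order of each chain.

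A *zone* is a maximal block of consecutive sides of the same colour in this list. Number the zones $1,\dots,z$, so that their colours alternate. Let $X_j^-$ and $X_j^+$ be the first and last sides of zone $j$. The *zone of a critical arc* is the zone of the first side of its colour that it leaves.

**Lemma 8** *There is an interval $I$ of at most $800$ consecutive zones such that, with probability at least $0.83$, the path $P$ is regular and both of its arcs leaving $S$ are critical and have their zones in $I$.*

**PROOF.** A regular path leaves $S$, enters it again, and leaves it a second time. Call these three arcs its *switches*. They divide its vertices into four consecutive *pieces*. Pieces 1 and 3 lie in $S$, and pieces 2 and 4 lie outside $S$.

For $1\le j<z$, call $j$ *busy* if, with probability more than $1/100$, the path is regular and has a switch at a position in $[\pi(X_j^+),\pi(X_{j+1}^-)]$. Otherwise, call $j$ *quiet*.

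*Step 1: fewer than $800$ indices are busy.* Otherwise, there are $400$ busy indices of the same parity. If $j<j'$ are consecutive among them, then $X_{j+1}^-$ and $X_{j'}^+$ have opposite colours and occur in this order in the list. By Lemma 7, $\pi(X_{j+1}^-)<\pi(X_{j'}^+)$ with probability at least $1-13\delta$. Moreover, the left endpoints of the $400$ intervals are nondecreasing, since they come from a single chain.

The intervals are therefore pairwise disjoint with probability at least $1-400\cdot13\delta$. In that case, at most three of them contain a switch. So the expected number of intervals containing a switch of a regular path is at most $3+400^2\cdot13\delta<4$. By the definition of a busy index it exceeds $4$, a contradiction.

*Step 2: at a quiet index, most paths are in piece 1 or most are in piece 4.* Let $j$ be quiet, and put $Y=X_j^+$ and $Y'=X_{j+1}^-$. One of them is a blue side $U$ and the other is a red side $Q$. Let $G$ be the event that:

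- $P$ is regular and leaves each of $Y$ and $Y'$ exactly once;
- $\pi(Y)<\pi(Y')$;
- no switch has its position in $[\pi(Y),\pi(Y')]$.

Then $\Pr[G]\ge1-\eta$, where $\eta=1/100+19\delta$. Put $\theta=2\eta+\delta<0.021$. On $G$, the endpoints of the arcs at positions $\pi(Y),\dots,\pi(Y')$ all lie in a single piece. Let $\alpha_h$ be the probability that $G$ holds and that this is piece $h$.

Consider first the side $(S\cup Y)\cap Y'$. On $G$, the path leaves it exactly once: at position $\pi(Y')$ for pieces 1 and 3, and at position $\pi(Y)$ for pieces 2 and 4. These two arcs have the opposite colours of $Y'$ and $Y$. So (4) and Lemma 6 give
$$\max(\alpha_1+\alpha_3,\ \alpha_2+\alpha_4)\ge1-\theta. \tag{7}$$

Next, every red arc leaving $S\cup U$ or $S\cap U$ also leaves $S$. Both sides thus have $\rho\le r$, and hence $\beta\ge b$ by (4). Symmetrically, $S\cup Q$ and $S\cap Q$ have $\rho\ge r$. By Lemma 6,
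$$\beta_G(S\cup U)+\rho_G(S\cup Q)\ge2-2\theta,\qquad \beta_G(S\cap U)+\rho_G(S\cap Q)\ge2-2\theta. \tag{8}$$
On $G$, the corresponding numbers of arcs of $P$ are as follows.

| Piece | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Blue arcs leaving $S\cup U$, plus red arcs leaving $S\cup Q$ | 2 | 3 | 1 | 2 |
| Blue arcs leaving $S\cap U$, plus red arcs leaving $S\cap Q$ | 2 | 1 | 3 | 2 |

To check this, let $e$ and $e'$ be the first and second arcs of $P$ leaving $S$. For pieces 1, 2, 3, 4 respectively, the path leaves $S\cup U$ by: $e$ and $e'$; the arc at $\pi(U)$ and $e'$; $e'$ alone; the arc at $\pi(U)$ alone. It leaves $S\cap U$ by: the arc at $\pi(U)$ alone; $e$ alone; $e$ and the arc at $\pi(U)$; $e$ and $e'$. The same lists hold with $Q$ in place of $U$. The arc at $\pi(U)$ is blue and the arc at $\pi(Q)$ is red, so together they contribute two. Each listed arc $e$ or $e'$ contributes one, whatever its colour.

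Since $\sum_h\alpha_h\le1$, the table and (8) give
$$|\alpha_2-\alpha_3|\le2\theta.$$
If $\alpha_1+\alpha_3\ge1-\theta$, then $\alpha_2\le\theta$, so $\alpha_3\le3\theta$ and $\alpha_1\ge1-4\theta$. We then call $j$ *early*. Otherwise, (7) gives $\alpha_2+\alpha_4\ge1-\theta$, and the same argument gives $\alpha_4\ge1-4\theta$. We then call $j$ *late*.

*Step 3: the interval $I$.* Suppose that $j$ is early. With probability at least $1-4\theta$, the tails of $e$ and $e'$ lie outside both $Y$ and $Y'$. A critical arc of zone at most $j$ leaves a side contained in $Y$ or in $Y'$, so its tail lies in one of them. On this event, therefore, neither $e$ nor $e'$ is a critical arc of zone at most $j$.

Suppose that $j$ is late. With probability at least $1-4\theta$, the heads of $e$ and $e'$ lie in both $Y$ and $Y'$. A critical arc of zone greater than $j$ leaves a side containing $Y$ or $Y'$, so its head lies outside one of them. On this event, neither $e$ nor $e'$ is a critical arc of zone greater than $j$.

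Declare $0$ early and $z$ late; the same conclusions about zones hold trivially for them. Let $j_1$ be the first late index, and $j_0$ the last early index before it. All indices strictly between them are busy, so $I=\{j_0+1,\dots,j_1\}$ has at most $800$ elements.

By (H1), the probability that a noncritical arc of $P$ leaves $S$ is at most $2\delta$. Together with (5), this bounds the total probability of failure by $8\theta+6\delta<0.17$. □

### 3.3 The fifth rule

*Rule 5.* Draw $P$ and, independently, a uniformly random residue modulo $800$. Let $F$ be the set of critical arcs of $P$ whose zone has this residue. Return $P[F]$.

Since $800$ is even, all arcs of $F$ have the same colour.

**Lemma 9** *Under (H1) and (H2), Rule 5 returns a safe track with probability at least $1/1000$.*

**PROOF.** Let $J$ consist of the interval $I$ of Lemma 8 and the two zones on each side of it, when they exist. Add two conditions to the event of Lemma 8:

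- $P$ leaves $X_j^-$ and $X_j^+$ exactly once, for every $j\in J$;
- $\pi(X_j^+)<\pi(X_{j+1}^-)$ whenever $j,j+1\in J$.

By (6) and Lemma 7, the resulting event has probability at least $0.83-804\cdot15\delta>0.8$. Fix a path in this event. It suffices to show that at least one residue gives a safe track.

A critical arc of zone $j$ has its tail in $X_j^+$ and its head outside $X_j^-$. If it lies on $P$ and $j\in J$, its position is thus in $[\pi(X_j^-),\pi(X_j^+)]$. These intervals are disjoint and occur in the order of the zones.

If the zone of a critical arc of $P$ is before $J$, its tail lies in $X_j^+$ for one of the first two zones $j$ of $J$. The arc then precedes all the intervals indexed by $I$. Symmetrically, if its zone is after $J$, it follows all these intervals. We obtain:

$(\ast)$ *If two critical arcs of $P$ have different zones, at least one of which is in $I$, then they occur on $P$ in the order of their zones.*

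Let $e$ and $e'$ be the first and second arcs of $P$ leaving $S$, and let $i,i'\in I$ be their zones. Their colours differ, so $i\ne i'$. By $(\ast)$, we have $i<i'<i+800$, and every critical arc between $e$ and $e'$ has its zone in $[i,i']$. Let $a$ be the last arc of zone $i$ on $P$. It is $e$ or comes after $e$, and it comes before $e'$.

*Case 1: the head of $a$ is outside $S$.* Take the residue of $i$. Then $e\in F$, so only the link replacing the subpath that contains $e'$ could leave $S$. No arc of $F$ lies strictly between $a$ and $e'$. This link therefore starts at the head of $a$, and it does not leave $S$.

*Case 2: the head of $a$ is in $S$.* This head then lies in piece 3. Take the residue of $i'$. Then $e'\in F$, so only the link replacing the subpath that contains $e$ could leave $S$. This link ends at the tail of the first arc $a'$ of $F$ after $e$. The arc $a'$ is $e'$ or comes before it, so its zone is $i'$. By $(\ast)$, it comes after $a$. Its tail thus lies in piece 3, and the link does not leave $S$. □

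**PROOF of Proposition 4.** If (H1) fails, Rule 1 or Rule 2 succeeds with probability at least $\delta^2/2$. If (H2) fails, Rule 3 or Rule 4 succeeds with probability at least $\delta$. Otherwise, Lemma 9 applies. So we can take $c=\delta^2/10$.

Each rule uses polynomially many flow computations. If the chosen rule cannot be carried out, for instance because Rule 5 finds no critical arc of some colour, the procedure reports failure. In each of the cases above, the rule that we use can be carried out. □

### 3.4 The algorithm

**PROOF of Theorem 3.** Build the residual network. Replace every class of more than $\Delta$ parallel arcs of one colour by a black arc. No feasible side is lost, and the number of arcs is now polynomial in $\Delta$ and the size of the input.

For each pair $(r,b)$ with $0\le r\le B_1-\lambda_1$ and $0\le b\le B_2-\lambda_2$, run the following trial $\lceil c^{-\Delta}\rceil$ times.

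- While $r,b\ge1$, call Proposition 4, peel the returned track, and decrease $r$ or $b$ by one according to its colour. Abandon the trial if the procedure reports failure.
- If $r=0$, minimize $\beta$ over the admissible sides with $\rho=0$. If $b=0$, minimize $\rho$ over the admissible sides with $\beta=0$. Each of these is a minimum cut problem.
- Return the corresponding cut of the original graph if it respects both bounds.

A peeling adds at most twice as many arcs as there are vertices. So a trial takes time polynomial in $\Delta$ and the size of the input.

Suppose that the instance is feasible, and choose a feasible side $S$ minimizing $\rho+\beta$. It is efficient. Consider a trial that starts with $(r,b)=(\rho(S),\beta(S))$. By Lemma 1, a safe peeling keeps $S$ admissible, creates no new admissible side, and changes the costs of all remaining admissible sides by the same vector. Hence $S$ remains efficient, and its costs remain equal to the current pair $(r,b)$.

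There are at most $\Delta$ peelings, so all of them are safe with probability at least $c^{\Delta}$. In that case, the final minimum cut is at least as good as $S$ for both criteria, and it is feasible. □

**Corollary 10** *In directed or undirected graphs, the following problems have randomized algorithms with the stated running times.*

- MinCutCard*, when the weights are bounded by a constant or take only two distinct values: $O^*(2^{O(p)})$.*
- *Deciding whether some cut has regret at most $D$ in each of two scenarios (see [1]): $O^*(2^{O(D)})$.*

**PROOF.** For bounded weights, take $w_1\equiv1$ and $B_1=p$, and try the $O(p)$ possible values of $B_2$. For two distinct weights, let $w_1$ and $w_2$ be the indicator functions of the two classes of edges, and try all bounds with $B_1+B_2\le p$. For the regret problem, take $B_i=\lambda_i+D$. □

## 4 Results for multicut problems

### 4.1 Directed trees and two source-sink pairs

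**Theorem 11** *Theorems 2 and 3 hold with multicuts in place of cuts in the following cases:*

- *directed trees, with any number of source-sink pairs;*
- *undirected graphs with two source-sink pairs.*

**PROOF.** Consider a directed tree with $n$ vertices, and discard the pairs that are not joined by a directed path. A *potential* is an integer function $y$ on the vertices, with values in $[-n,n]$, such that $y(v)\ge y(u)$ for every arc $(u,v)$ and $y(t_i)\ge y(s_i)+1$ for every pair. Its cost for criterion $h$ is
$$\sum_{(u,v)}w_h(u,v)\,\bigl(y(v)-y(u)\bigr).$$
Because the graph is a tree, every multicut gives a potential with the same costs, whose difference is $1$ on the cut arcs and $0$ on the others. Conversely, the arcs on which a potential increases form a multicut of no greater costs.

We represent potentials by the standard layered construction (see [7]). Create a vertex $(v,j)$ for every $v$ and every $-n\le j\le n+1$. Identify all the vertices $(v,-n)$ with $s$ and all the vertices $(v,n+1)$ with $t$. Whenever both endpoints exist, add the following arcs with prohibitively large weights in both criteria:

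- $(v,j+1)\to(v,j)$ for every vertex $v$;
- $(u,j)\to(v,j)$ for every arc $(u,v)$;
- $(s_i,j)\to(t_i,j+1)$ for every pair.

The sides left by none of these arcs are exactly the sets $\{(v,j):j\le y(v)\}$, where $y$ is a potential. For every arc $(u,v)$ and every $-n<j\le n$, add an arc $(v,j)\to(u,j)$ with the weights of $(u,v)$. Exactly $y(v)-y(u)$ of these copies leave the side of $y$. We obtain an equivalent cut instance with the same values $\lambda_1$ and $\lambda_2$.

For two pairs in an undirected graph, we use a classical observation [14]. Remove a multicut and consider the graph that the two pairs form on the remaining components. It has two edges and no loop, so it is bipartite. The multicut therefore contains a cut separating $\{s_1,s_2\}$ from $\{t_1,t_2\}$, or $\{s_1,t_2\}$ from $\{t_1,s_2\}$. We solve both cut instances, omitting any whose terminal sets intersect or whose single-criterion optimum exceeds a given bound. Their single-criterion optima are at least those of the multicut instance, so the time bounds and guarantees carry over. □

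### 4.2 Lower bounds in directed stars

Both reductions below use the correspondence of [2] between multicuts in directed stars and vertex covers in bipartite graphs. The first shows that the exponent in Theorem 2 cannot be made sublinear.

**Theorem 12** MinMultiCutCard *in directed stars and* MinCutCard *in directed graphs are W[1]-hard for the parameter $p-\lambda$. Under the randomized Exponential Time Hypothesis, neither has a randomized $(1+\varepsilon)$-approximation scheme running in time $O^*(f(p-\lambda)\,(1/\varepsilon)^{o(p-\lambda)})$, for any computable function $f$.*

**PROOF.** We reduce from the problem of finding a clique of size $h$ in a graph $H$ with $m$ edges. Put $p=m+h$ and $M=p+1$. The star has a centre $O$. For each edge $e$ of $H$, it has an arc $(x_e,O)$ of weight $M$ and an arc $(O,z_e)$ of weight $1$. For each vertex $v$, it has an arc $(O,y_v)$ of weight $1$. For $e=uv$, the pairs are $(x_e,z_e)$, $(x_e,y_u)$ and $(x_e,y_v)$.

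A multicut contains $(x_e,O)$ or $(O,z_e)$ for each $e$, and the arcs $(x_e,O)$ form a multicut. Hence $\lambda=m$ and $p-\lambda=h$.

A multicut with at most $p$ arcs contains at most $h$ arcs $(O,y_v)$. It can avoid $(x_e,O)$ only if it contains these arcs for both ends of $e$. If $H$ has no clique of size $h$, its weight is therefore at least $M\bigl(m-\binom h2+1\bigr)$. A clique of size $h$ gives a multicut with $p$ arcs and weight at most $M\bigl(m-\binom h2\bigr)+p$, which is smaller.

The optimum is at most $Mm$, so an approximation with $\varepsilon=1/(Mm+1)$ is exact. The stated running time would solve Clique in time $f(h)|H|^{o(h)}$, which contradicts the hypothesis [4].

For MinCutCard, replace each arc $(x_e,O)$ by $(s,x_e)$ and each arc $(O,v)$ by $(v,t)$, keeping the weights. Join each source to its sinks by arcs of weight $Mm+1$. Neither $\lambda$ nor the optimum changes. □

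For Theorem 3, we have no matching lower bound under the Exponential Time Hypothesis. The following adaptation of an argument of Feige [6] gives evidence of another kind. A random formula here has $n$ variables and $m=2200n$ clauses, each made of three independent uniformly random literals.

**Proposition 13** *Suppose that* 2-CriMultiCut *in directed stars, with weights in $\{0,1\}$, can be decided in time $O^*(2^{o(\Delta)})$. Then an algorithm running in time $2^{o(n)}$ accepts every satisfiable formula of this size and rejects a random formula with probability $1-o(1)$.*

**PROOF.** We build one star for each of the seven nonzero vectors $\sigma\in\{0,1\}^3$. Associate with each clause the triple obtained by negating its literals in the positions where $\sigma$ is zero. The star has an entering arc of weights $(0,1)$ for each clause and a leaving arc of weights $(1,0)$ for each literal. Each clause is paired with the literals of its triple. Set $B_1=n$ and $B_2=\lfloor6m/7\rfloor$, so that $\Delta=O(n)$.

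This instance is feasible exactly when some set of $n$ literals contains at least $m/7$ triples. We accept if one of the seven instances is feasible. Under a satisfying assignment, some nonzero pattern of truth values occurs in at least $m/7$ clauses, so a satisfiable formula is accepted.

In a random formula, a fixed set of $n$ literals contains each triple independently with probability $1/8$. By Hoeffding's inequality, the probability of acceptance is at most $7\cdot4^n\exp(-2m/56^2)=o(1)$. □

We know of no subexponential algorithm for this task. By the reduction in Theorem 11, an $O^*(2^{o(\Delta)})$ algorithm for directed 2-CriCut would provide one.

## 5 Conclusion

For simple cuts, for multicuts in directed trees and for undirected multicuts with two pairs, a second criterion can be handled exactly in randomized time single-exponential in the total excess of the bounds over the single-criterion optima. If one criterion may be approximated, the exponent depends only on the excess allowed in the other. These cases include the two cardinality constrained problems proved strongly $\mathcal{NP}$-hard in [2].

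The approximation scheme uses only maximum flows and has the explicit base $1+1/\varepsilon$. The base given by our proof of Theorem 3 is about $10^{15}$, and we have not tried to optimize it.

Two questions remain unanswered here. The first is whether MinCutCard in directed graphs with arbitrary weights can be solved exactly in time $O^*(2^{O(p)})$. The second is whether Theorem 3 extends to every fixed number of criteria. It would also be interesting to make either algorithm deterministic.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. Discrete Optimization **5** 66–73 (2008)

[2] C. Bentz, M.-C. Costa, N. Derhy, F. Roupin. Cardinality constrained and multicriteria (multi)cut problems. Journal of Discrete Algorithms **7** 102–111 (2009)

[3] C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, E. Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In Network Interdiction and Stochastic Integer Programming 51–68 (2003)

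[4] J. Chen, X. Huang, I.A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences **72** 1346–1367 (2006)

[5] S.R. Chestnut, R. Zenklusen. Hardness and approximation for network flow interdiction. Networks **69** 378–387 (2017)

[6] U. Feige. Relations between average case complexity and approximation complexity. In Proceedings of the ACM Symposium on Theory of Computing 534–543 (2002)

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE Transactions on Pattern Analysis and Machine Intelligence **25** 1333–1336 (2003)

[8] E.J. Kim, S. Kratsch, M. Pilipczuk, M. Wahlström. Flow-augmentation I: Directed graphs. arXiv:2111.03450

[9] E.J. Kim, S. Kratsch, M. Pilipczuk, M. Wahlström. Flow-augmentation II: Undirected graphs. arXiv:2007.09018

[10] S. Kratsch, S. Li, D. Marx, M. Pilipczuk, M. Wahlström. Multi-budgeted directed cuts. Algorithmica **82** 2135–2155 (2020)

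[11] S. Kumabe. Single-exponential FPT algorithms for Minimum Bisection and Matching Cut via a new unbreakable decomposition. arXiv:2611.05982 (2026)

[12] C.H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In Proceedings of the IEEE Symposium on Foundations of Computer Science 86–92 (2000)

[13] J.-C. Picard, M. Queyranne. On the structure of all minimum cuts in a network and applications. Mathematical Programming Study **13** 8–16 (1980)

[14] M. Yannakakis, P.C. Kanellakis, S.S. Cosmadakis, C.H. Papadimitriou. Cutting and partitioning a graph after a fixed pattern. In Proceedings of the International Colloquium on Automata, Languages and Programming 712–722 (1983)
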